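# Cuts of Size $n^{c/\log\log n}$ Do Not Guarantee Inference from Partial Crawls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk tours from a super-node give unbiased estimates of network statistics, but their accuracy depends on how well the network is connected. We ask whether a guarantee on cuts is enough for some crawler to be accurate after a partial crawl. The crawler may be adaptive and computationally unbounded, but it cannot jump to nodes it has not seen.

For every sufficiently small $\gamma>0$ we construct sparse $n$-node networks of conductance at least $n^{\gamma-1}$, in which every set of $u\le n/2$ nodes has at least $u^\gamma/\ln n$ outgoing edges. On these networks a crawler needs $\Omega(n^{1-\exp(-c/\gamma)})$ queries to discover, with probability $1/2$, a community holding half of the nodes. When $\gamma$ is a small multiple of $1/\log\log n$, its chance of doing so with $q$ queries is at most $2q/n+o(1)$, as if a single edge led there. In that regime, $o(n)$ queries give neither informative confidence intervals nor useful unbiased estimates in the worst case. Whether every fixed $\gamma>0$ allows a sublinear crawl of all networks remains open.

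**Keywords:** graph sampling, random walk tours, conductance, query lower bounds.

## 1 Introduction

Suppose a crawler has downloaded one percent of an online social network. Could half of the users belong to a community that it has never touched? Which property of the network would rule this out?

Avrachenkov, Ribeiro and Sreedharan [2] sought statistical guarantees for such partial crawls. They merge the seeds into a *super-node* and estimate sums over edges from random walk tours. Their estimator is always unbiased, and they bound its variance through the spectral gap. One purpose of the super-node is to remove bottlenecks, such as the bridge of a dumbbell graph. We study how wide the bottlenecks must be before any method can succeed.

Let $G=(V,E)$ be a connected undirected network with $n$ nodes and edge labels $f:E\to\{0,1\}$. The quantity to estimate is
$$\mu(G)=\sum_{e\in E}f(e).$$
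Write $\partial U$ for the set of edges leaving $U\subset V$ and $\mathrm{vol}(U)$ for the sum of the degrees in $U$. The conductance is
$$\phi=\min_{\emptyset\ne U\ne V}\frac{|\partial U|}{\min\{\mathrm{vol}(U),\mathrm{vol}(V\setminus U)\}}.$$

Consider networks with $O(n)$ edges and $\phi\ge\kappa/n$, so that every balanced cut has $\Omega(\kappa)$ edges. For bounded $\kappa$, a partial crawl can miss a bridge. For $\kappa\gg\sqrt{n\log n}$, the lazy random walk mixes in $O(\phi^{-2}\log n)=o(n)$ steps [12].

Between these extremes one might expect a good crawler to save a power of $\kappa$. A random sample of $O(n/\kappa)$ edges is likely to meet any given balanced cut. The diameter is $O((n/\kappa)\log n)$, so a crawler with a map could reach a random edge and read its label at that cost. We show that without the map this expectation is false.

### Contributions

(a) For $\kappa=n^\gamma$ with $\gamma$ small, we prove a worst-case lower bound of $\Omega(n^{1-\exp(-c/\gamma)})$ queries for all crawlers. In particular, no guarantee of the form $n\,\mathrm{polylog}(n)/\kappa^{a}$ holds with a fixed $a>0$.

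(b) For $\kappa=n^{c'/\log\log n}$ the bound is linear. To discover a hidden half of the network with probability $0.95$, a crawler needs $(0.95-o(1))n/2$ queries.

(c) We deduce lower bounds for confidence intervals and unbiased estimators. We also extend the query bound, up to constant factors, to networks of maximum degree four.

(d) We show that the form $\exp(-\Theta(1/\gamma))$ is exact for our networks when the crawler receives certain side information. The lower bound allows this information too.

The results are asymptotic, and we have not optimized constants. They do not concern the particular data sets of [2], or crawlers that can sample uniform nodes.

### Related Work

Katzir, Liberty and Somekh [10] and Ben-Hamou, Oliveira and Peres [3] estimate network size at a cost governed by mixing or relaxation times. Alon et al. [1] find paths in expanders in sublinear time. Karger [9] showed that sampling edges at a rate of order $(\log n)/\kappa$ preserves connectivity if *every* cut has at least $\kappa$ edges. A sparse network cannot meet that condition for large $\kappa$, because it has nodes of small degree.

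The closest lower bounds are the following.

- Kanade, Mallmann-Trenn and Verdugo [8] observe that one hidden bridge forces a linear crawl. They also give bounds in terms of a generalized conductance, with a lower bound for accuracies finer than the scale at which connectivity is promised.
- Chierichetti and Haddadan [7] hide many stars behind single edges. They obtain a bound proportional to the mixing time times the average degree.
- Borgs et al. [5] hide an intact route among broken ones, and also consider edge-connected variants.

Hiding one cut of $\kappa$ edges among $O(n)$ ordinary edges gives a bound of order $n/\kappa$. We obtain more by making the crawler solve such a search, with high confidence, at every scale.

The construction alternates series and parallel composition, an idea from the reliability theory of Moore and Shannon [13]. The analysis uses the Mecke formula [11]. The crawler of Section 3 is a form of Mandelbrot's fractal percolation [6].

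Section 2 states and proves the results, Section 3 gives the matching crawler, and Section 4 concludes.

## 2 Limits of Estimation from Partial Crawls

Section 2.1 defines the model and the networks, and Section 2.2 states the results. Section 2.3 proves the main theorem. Section 2.4 derives its consequences.

### 2.1 Preliminaries

A *crawler* starts with the name of a seed $s$, which plays the role of the super-node. It may query any node whose name it has seen. The answer lists the names of the neighbors and the labels of the incident edges. The crawler may use random coins and unlimited computation. It may know $n$ and the distribution of the network. It *discovers* a set of nodes when it sees the name of one of them.

Names are independent and uniform on $[0,1]$, and lists are sorted by name. This also covers a uniformly random naming by $1,\dots,n$, which can be generated as nodes are seen.

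**Blocks, trees and plugs.** Fix integers $H\ge64$ and $h\ge3$, and put $\theta=1-1/H$ and $B=H^6$. We define the following random objects by induction on the level $j$.

- A *block of level 0* is a single node. This node is its *hub*, and also forms its only *plug*.
- A *tree of level $j$* is a Galton–Watson tree with Poisson$(\theta)$ offspring, with an independent level-$j$ block at each vertex. For each parent $x$ and child $y$, draw a new random plug of $x$ and join its $2^j$ nodes to the hub of $y$. These edges form a *link*. A link together with the subtree below it is a *branch* of $x$.
- To *attach* a level-$j$ tree to a node $v$, join $v$ to the hub of the root block by $2^j$ paths of length two. The middle nodes are *connectors* of level $j$.
- A *block of level $j+1$* consists of a new hub and $H^2$ *forests*. Each forest consists of $H^3$ independent level-$j$ trees attached to that hub.
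- To draw a *random plug* of such a block, select two distinct forests uniformly. In each, choose a uniform level-$j$ block and draw a random plug of it. Take the union of the two plugs.

The number $K$ of blocks in a tree satisfies $\mathbb EK=H$ and $\operatorname{Var}K=\theta H^3$. A block therefore contains $B$ blocks of the next lower level on average.

**The network.** Let $G_0=(V_0,E_0)$ consist of $R$ independent level-$h$ trees attached to the seed $s$. We call these *top trees*, and their level-$h$ blocks *top blocks*.

When $|V_0|\le n/2$, we obtain $G$ by adding a star on a set $W$ of $n-|V_0|$ new nodes. We choose a uniform top block, draw a random plug of it, and join the plug to the center of the star. We regard these edges as one more link.

Given $n$ and $\gamma\ge1/\log_2n$, the parameters are
$$h=\lceil\gamma\log_2n\rceil+2,\qquad H=\lfloor2^{1/(400\gamma)}\rfloor,\qquad R=\Big\lfloor\frac{n/2-n^{3/4}}{\mathbb E\omega_h}\Big\rfloor,$$
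where $\omega_j$ counts the nodes of a level-$j$ tree together with its $2^j$ connectors. Put $\kappa=2^h$. For $\gamma\le1/2400$,
$$H\ge64,\qquad 3\le h\le4\gamma\log_2n,\qquad 4n^\gamma\le\kappa\le H^h\le n^{1/100}.\tag{1}$$

**Side information.** Direct each link from the plug to the hub, and each connector path towards the root of its tree. An answer may also report which incident edges belong to links or connector paths, and their directions. Our lower bounds hold with or without this information.

#### Motivation for the construction

This paragraph is only a guide to the proof. Suppose a crawler leaves a fraction $y$ of the sub-blocks of each block unvisited. It then misses a link with probability about $y^2$, because the link leaves from two sub-blocks.

The number of links is Poisson, so the links already found say nothing about whether another exists. A missed link hides $H$ blocks on average. The unvisited fraction at the next level is therefore about $Hy^2$.

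The map $y\mapsto Hy^2$ quickly amplifies any value well above $1/H$. A successful crawler can thus save only about a fraction $1/H$ per level, although the cuts double at each level. Taking $H\gg h$ leaves no saving, while $\kappa=2^h$ and $n=H^{O(h)}$.

### 2.2 Main Results

**Theorem 1.** *There are absolute constants $c,\gamma_0>0$ and $n_0$, with $e^{-c/\gamma_0}\le1/10$, such that the following holds. Let $n\ge n_0$ and $1/\log_2n\le\gamma\le\gamma_0$, and put $\varepsilon=e^{-c/\gamma}$.*

*There is a random simple connected network $G$ with $n$ nodes, at most $3n$ edges, a seed of degree at least $n^{9/10}$, and a set $W$ of at least $n/2$ nodes, such that:*

1. *in every outcome, $|\partial U|\ge|U|^\gamma/\ln n$ for all $U$ with $|U|\le n/2$;*
2. *in every outcome, $\phi\ge n^{\gamma-1}$;*
3. *every crawler making at most $q$ queries discovers $W$ with probability at most*
$$a(q)=\frac{2q}{n^{1-\varepsilon}}+\varepsilon.$$

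*In particular, for $\gamma=\gamma_n:=c/(2\ln\ln n)$, this probability is at most $2q/n+o(1)$.*

Let $\mathcal G(n,\gamma)$ be the class of $n$-node networks with at most $3n$ edges and labels in $\{0,1\}$ that satisfy properties 1 and 2.

**Corollary 1.** *Let $n$ and $\gamma$ be as in Theorem 1.*

*(i) Suppose a crawler makes at most $q$ queries and returns an interval that contains $\mu(G)$ with probability at least $1-\alpha$ on every network in $\mathcal G(n,\gamma)$. Then on some network in this class with $\mu(G)=0$, the interval contains $[0,n/2-1]$ with probability at least $1-2\alpha-a(q)$.*

*(ii) Estimating $\mu(G)$ within $n/5$, with probability $2/3$ on every network in $\mathcal G(n,\gamma)$, requires at least $n^{1-\varepsilon}/10$ queries.*

*(iii) Suppose an estimator is unbiased and makes $o(n)$ expected queries, uniformly over $\mathcal G(n,\gamma_n)$. Then its worst-case standard deviation on this class, divided by $n$, tends to infinity.*

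**Corollary 2.** *For $n$ and $\gamma$ as in Theorem 1, there is a random network of maximum degree four, with $\Theta(n)$ nodes and conductance $\Omega(n^{\gamma-1})$, containing a set of at least one seventh of its nodes that any crawler with $q$ queries discovers with probability at most $a(q)$.*

**Remark 1.** Part (iii) applies to tour estimators. Tours in our networks are short on average, since their mean length $2|E|/\deg(s)$ is at most $6n^{1/10}$. Part (i) applies to Bayesian credible intervals under any prior. After $o(n)$ queries, such intervals cannot both be short and have good coverage throughout $\mathcal G(n,\gamma_n)$.

### 2.3 Proof of Theorem 1

Lemmas 1–3 show that the network has the stated size and cuts. Lemmas 4–6 show that visiting a given fraction of the top blocks requires visiting a comparable fraction of the nodes. Throughout, $\gamma\le1/2400$ and $n$ exceeds a large absolute constant.

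#### 2.3.1 Size and cuts

Let $N_0=RHB^h$ be the expected number of level-0 blocks in $G_0$. The first lemma is proved in the Appendix.

**Lemma 1.** *We have $R\ge n^{9/10}/4$ and $(1-4/H)\,n/2\le N_0\le n$. With probability at least $1-1/H$, the following event $\mathcal E$ holds:*

- *$|V_0|\le n/2$;*
- *for each $j$, every level-$j$ block has at most $4H^{7j}\ln n$ nodes;*
- *every top tree, with its connectors, has at most $n^{1/5}$ nodes.*

The network of Theorem 1 is $G$ conditioned on $\mathcal E$. It is simple and connected, and its seed has degree $R\kappa\ge n^{9/10}$.

To count edges, note that $G_0$ has two edges per connector and $2^j$ edges per non-root block of level $j$. For $j\ge1$, such a block has $H^52^{j-1}\ge2^j$ connectors of level $j-1$ of its own. Hence $|E_0|\le3|V_0|$, and $|E|\le3|V_0|+\kappa+|W|\le3n$.

In the next two lemmas, the seed and the center of the star count as hubs of level $h$.

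**Lemma 2.** *For every plug of a level-$j$ block, the block contains $2^j$ edge-disjoint paths from its hub to the plug, one to each plug node. Any two hubs of level at least $j$ are joined in $G$ by $2^j$ edge-disjoint paths.*

*Proof.* The first claim is trivial at level 0. Assume it at level $j$. Appending the edges of a link gives $2^j$ edge-disjoint paths from the hub of a parent to the hub of its child.

Let $z$ be a block of a level-$j$ tree attached to $v$. Concatenate these path systems, starting with the connector paths. This gives $2^j$ edge-disjoint paths from $v$ to the hub of $z$ that use no edge inside $z$. They extend inside $z$ to any plug of $z$. A plug of level $j+1$ uses two different forests, so its two path systems are edge-disjoint. This proves the first claim at level $j+1$.

We have also shown that each hub of level $i$ is joined by $2^i$ edge-disjoint paths to the node to which its tree is attached. The center of the star is likewise joined to a top hub by $2^h$ such paths. By Menger's theorem, being joined by $2^j$ edge-disjoint paths is transitive. The second claim follows. ∎

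**Lemma 3.** *On $\mathcal E$, properties 1 and 2 of Theorem 1 hold.*

*Proof.* Take a cut with $k\ge1$ edges, and let $U$ be the side without the seed. If $k\ge\kappa$, both required inequalities follow from $\kappa\ge4n^\gamma$ and $|E|\le3n$.

Otherwise, choose $j\le h$ with $k<2^j\le2k$. By Lemma 2, $U$ contains no hub of level at least $j$. So each node of $U$ lies in a level-$j$ block, or is a connector of level at least $j$, or is a leaf of the star.

A level-$j$ block that meets $U$ contains a cut edge, since it is connected and its hub is outside $U$. Each such connector or leaf in $U$ has a cut edge to a hub. All these edges are distinct. Therefore
$$|U|\le k\cdot4H^{7j}\ln n\le H^{8j}\ln n,$$
and so
$$|U|^\gamma\le2^{j/50}(\ln n)^\gamma\le k\ln n.$$
The smaller side of the cut has at most $|U|$ nodes, so property 1 follows.

By the same reasoning, the number of top trees (with their connectors) and star leaves that meet $U$ is at most $k$. Each of them has volume at most $n^{1/5}(n^{1/5}+2)\le\sqrt n$. Hence $k/\mathrm{vol}(U)\ge n^{-1/2}\ge n^{\gamma-1}$, which gives property 2. ∎

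#### 2.3.2 The cost of missing a link

In this subsection a crawler makes at most $q$ queries on $G_0$, and we do **not** condition on $\mathcal E$. A block is *visited* if one of its nodes is queried.

A crawler can follow a link backwards and so enter some blocks away from their hubs. We count only blocks where this cannot happen. Call every top block *pure*. A forest of a pure block $x$ is *pure* if no link from $x$ to a child selects it. The blocks at the vertices of a pure forest are pure.

For a block $x$, let $D(x)$ be the tree formed by $x$ and its branches. Define:

- $\mathcal V_j$, the set of visited pure blocks of level $j$, and $T_j=\mathbb E|\mathcal V_j|$;
- $Y_j$ for $j<h$, the expected number of unvisited pure level-$j$ blocks that lie in a visited block of level $j+1$;
- $Y_h=RH-T_h$, the expected number of unvisited top blocks.

Statements about "a pure block $x$" refer to a fixed address in the nested family trees, on the event that this address holds a pure block. Sums over blocks are sums over addresses.

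**Lemma 4.** *Let $x$ be a pure block of level $j$.*

*(i) Every edge between $D(x)$ and the rest of $G_0$ is incident to the hub of $x$.*

*(ii) Given the rest of the construction, $D(x)$ is distributed as a level-$j$ tree.*

*Moreover, let $\psi\ge0$ be a function of a level-$j$ tree that ignores names, and let $D$ be a random such tree. Then*
$$\mathbb E\sum_{x\in\mathcal V_j}\psi(D(x))=T_j\,\mathbb E\psi(D).\tag{2}$$

*Proof.* Any other edge leaving $D(x)$ would belong to a link of some level $i>j$. That link would leave from the level-$i$ block containing $x$, and would select the forest of that block which contains $x$. But every forest containing a pure block is pure. This proves (i).

Whether an address holds a pure block depends only on offspring numbers outside $D(x)$ and on the forest selections of higher-level links. These selections are independent of the contents of the forests. The remaining choices in a plug depend only on the forests it selects, and no higher-level plug selects a forest containing $x$. So on the event of purity, nothing outside $D(x)$ depends on the variables that generate $D(x)$. This proves (ii).

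By (i), $x$ is visited exactly when its hub is queried. Until that query, the run depends only on the coins, the rest of the network and the name of the hub. By (ii), the event that $x$ is visited is therefore conditionally independent of $\psi(D(x))$. Summing over addresses gives (2). ∎

For $x\in\mathcal V_j$, let $p_x$ be the probability that a new random plug of $x$ contains no queried node. This probability is conditional on $G_0$ and on the whole run.

**Lemma 5.** *For $0\le j\le h$,*
$$Y_j\ge(H-1)\,\mathbb E\sum_{x\in\mathcal V_j}p_x.$$

*Proof.* Call a branch $\beta$ of a pure level-$j$ block $x$ *lost* if $x$ is visited and no block of $\beta$ is visited. Write $|\beta|$ for the number of level-$j$ blocks in $\beta$.

Two branches are either nested or disjoint. A lost branch cannot lie strictly inside another lost branch, because its parent block is visited. So lost branches are disjoint. Their blocks are all among those counted by $Y_j$, which gives
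$$Y_j\ge\mathbb E\sum_{x\text{ pure}}\ \sum_{\beta\text{ branch of }x}|\beta|\,\mathbf 1\{\beta\text{ lost}\}.\tag{3}$$

We use the Mecke formula [11, Theorem 4.1] in the following form. Let $\Pi$ be a collection of Poisson$(\theta)$ many i.i.d. objects, and let $\beta'$ be one more independent copy. Then for all $g\ge0$,
$$\mathbb E\sum_{\beta\in\Pi}g(\beta,\Pi)=\theta\,\mathbb E\,g(\beta',\Pi\cup\{\beta'\}).$$

Fix a pure block $x$. Condition on the crawler's coins and on everything except the branches of $x$. By Lemma 4(ii), these branches, with their names, form such a collection $\Pi$.

Compare the runs with branch sets $\Pi$ and $\Pi\cup\{\beta'\}$. Among the old nodes, only those in the plug of $\beta'$ give different answers. If the first run queries none of them, the two runs coincide. If it also visits $x$, then $\beta'$ is lost in the second run.

The size $|\beta'|$ has mean $H$, and is independent of both the plug of $\beta'$ and the first run. So the term of $x$ in (3) is at least $\theta H\,\mathbb E[\mathbf 1\{x\in\mathcal V_j\}\,p_x]$. Since $\theta H=H-1$, summing over $x$ proves the lemma. ∎

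**Lemma 6.** *Let $p=T_h/(RH)$. If $p\ge H^{-1/3}$, then*
$$q\ \ge\ p\,N_0\exp\!\big(-8H^{-1/3}-20h/H\big).$$

*Proof.* Fix $j\ge1$ with $T_j>0$, and put
$$s_j=\sqrt{\frac{Y_j}{(H-1)T_j}}+\frac3H.$$

For $x\in\mathcal V_j$, let $n_{x,i}$ be the number of level-$(j-1)$ blocks in the $i$-th forest of $x$. Let $u_{x,i}$ be the fraction of them that are unvisited, and let $\bar u_x$ be the average of $u_{x,i}$ over all $b=H^2$ forests.

A plug contains no queried node if both of its chosen sub-blocks are unvisited. Hence
$$p_x\ge\frac1{b(b-1)}\sum_{i\ne i'}u_{x,i}u_{x,i'}\ge\bar u_x^2-H^{-2}.$$
By the Cauchy–Schwarz inequality and Lemma 5,
$$\mathbb E\sum_{x\in\mathcal V_j}\bar u_x\le\sqrt{T_j\Big(\frac{Y_j}{H-1}+\frac{T_j}{H^2}\Big)}\le T_j\Big(s_j-\frac2H\Big).\tag{4}$$

The size of a forest has mean $H^4$ and variance at most $H^6$. So (2) gives
$$\mathbb E\sum_{x\in\mathcal V_j}\sum_i|n_{x,i}-H^4|\le T_j\,H^2\cdot H^3=\frac{BT_j}H.$$
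Combining this with (4),
$$Y_{j-1}\le\mathbb E\sum_{x\in\mathcal V_j}\sum_iu_{x,i}n_{x,i}\le BT_j\Big(s_j-\frac1H\Big).\tag{5}$$

A given forest of a block is selected by none of the block's links with probability $e^{-2\theta/b}\ge1-1/H$, independently of its size. Apply (2) to the number of sub-blocks in unselected forests. This gives
$$T_{j-1}+Y_{j-1}\ge BT_j\Big(1-\frac1H\Big).\tag{6}$$
From (5) and (6),
$$T_{j-1}\ge BT_j(1-s_j),\qquad Y_{j-1}\le BT_js_j.\tag{7}$$

We now iterate from the top. The hypothesis gives $Y_h/T_h\le H^{1/3}$, so $s_h\le2H^{-1/3}\le1/2$. Whenever $s_j\le1/2$, (7) gives $T_{j-1}>0$ and $Y_{j-1}/T_{j-1}\le2s_j$. Then
$$s_{j-1}\le\sqrt{\frac{2s_j}{H-1}}+\frac3H\le\frac{s_j}2+\frac5H\le\frac12.$$
Summing this recursion yields
$$\sum_{j=1}^hs_j\le2s_h+\frac{10h}H\le4H^{-1/3}+\frac{10h}H.$$

Each visited level-0 block costs a query, so $q\ge T_0$. Using (7) and $1-s\ge e^{-2s}$ for $0\le s\le1/2$,
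$$q\ge B^hT_h\prod_{j=1}^h(1-s_j)\ge pN_0\exp\!\big(-8H^{-1/3}-20h/H\big).\qquad∎$$

*Proof of Theorem 1.* Only property 3 and the last sentence remain.

Run the crawler on $G$ and on $G_0$ with the same coins. The runs agree until a node of the plug joined to the star is queried. So $W$ is discovered only if the run on $G_0$ visits the chosen top block.

Let $M$ be the number of top blocks. It has mean $RH$ and variance at most $RH^3$. Since $|\mathcal V_h|\le M$ and $R\ge H^3$, the chosen block is visited with probability
$$\mathbb E\frac{|\mathcal V_h|}M\le\frac{T_h}{RH}+\frac{\mathbb E|M-RH|}{RH}\le p+\frac1H.$$
Conditioning on $\mathcal E$ raises a probability by at most $\mathbb P(\mathcal E^c)\le1/H$.

By (1), $e^{20h/H}\le n^{1/H}$. Put $X=2q\,n^{1/H-1}$. By Lemmas 1 and 6, the discovery probability is at most
$$H^{-1/3}+\frac2H+X\,\frac{\exp(8H^{-1/3})}{1-4/H}.$$
If $X\le1$, this is at most $X+CH^{-1/3}$ for an absolute constant $C\ge1$. If $X>1$, that bound holds trivially.

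Finally, $H\ge2^{1/(400\gamma)-1}$. Take $c=10^{-4}$ and $\gamma_0$ small enough. Then $1/H\le CH^{-1/3}\le e^{-c/\gamma}\le1/10$ for all $\gamma\le\gamma_0$, which proves property 3. For $\gamma=\gamma_n$ we have $\varepsilon=(\ln n)^{-2}$, so $n^\varepsilon=1+o(1)$. ∎

### 2.4 Derivation of the corollaries

*Proof of Corollary 1.* For $\sigma\in\{0,1\}$, label the edges of the star by $\sigma$ and all other edges by 0. The two values of the statistic are $\mu_0=0$ and $\mu_1=|W|-1\ge n/2-1$. With the same coins, the two runs give the same output unless $W$ is discovered.

(i) With probability at least $1-2\alpha-a(q)$, the two intervals are equal and each covers its true value. The common interval then contains $[0,n/2-1]$. Some outcome of $G$ attains at least this average probability.

(ii) Apply (i) with $\alpha=1/3$ to the interval of radius $n/5$ around the estimate. It is too short to contain $[0,n/2-1]$, so $a(q)\ge1/3$. Since $\varepsilon\le1/10$, we get $q\ge n^{1-\varepsilon}/10$.

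(iii) Let $\bar q=o(n)$ bound the expected number of queries. Truncate the run after $\sqrt{\bar qn}$ queries. By Markov's inequality and Theorem 1, the untruncated run discovers $W$ with probability at most some $\eta=o(1)$. Fix an outcome of $G$ on which this bound holds.

Let $\Delta$ be the difference of the two estimates. Then $\mathbb E\Delta=\mu_1$ and $\mathbb P(\Delta\ne0)\le\eta$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\Delta\ge\mu_1^2(1/\eta-1)$. So one of the two estimates has standard deviation at least $\tfrac12\mu_1\sqrt{1/\eta-1}$. ∎

*Proof of Corollary 2.* There is $\alpha_0>0$ such that for every $d$, some connected graph on $d$ nodes has maximum degree at most three and satisfies $|\partial A|\ge\alpha_0|A|$ whenever $|A|\le d/2$. For large even $d$, random cubic graphs have this property [4]. For large odd $d$, subdivide one edge, and for small $d$ use a path.

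Replace each node $v$ of $G$ by such a graph, its *cloud*. The nodes of the cloud are the pairs $(v,w)$ with $w$ adjacent to $v$, laid out in the order of names. Join $(v,w)$ to $(w,v)$.

The new network has maximum degree four and $2|E|\le6n$ nodes. At least $n-2$ of them lie in the clouds of $W$. Take any node of the cloud of $s$ as the seed. A query at $(v,w)$ can be answered with one query at $v$ in $G$, so the discovery bound carries over.

Take a cut with $k$ edges, and move each cloud entirely to its majority side. This moves at most $k/\alpha_0$ nodes. It leaves a possibly trivial cut of $G$ with at most $k+k/\alpha_0$ edges. By property 2, one side of that cut has volume at most $(k+k/\alpha_0)n^{1-\gamma}$. Volume in $G$ counts nodes of the new network, so one side of the original cut has $O(kn^{1-\gamma})$ nodes. ∎

## 3 Illustrative example

Consider a dumbbell whose halves are joined by a matching of $\kappa$ edges. A crawler that can sample nodes of its own half meets the matching after about $n/\kappa$ samples. In our networks, sampling a block this sparsely loses the links needed to reach the other blocks.

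What a crawler can do is discard a very small fraction at every level. This shows that the dependence on $\gamma$ in Theorem 1 has the right form for our construction.

**Proposition 1.** *Suppose the side information of Section 2.1 is reported. On the random network of Theorem 1, some crawler discovers $W$ with probability at least $1-2H^{-3}$ and makes $O(n^{1-\exp(-2/\gamma)})$ queries in expectation.*

*Proof.* Put $\delta=H^{-3}$. The crawler follows all links and connector paths in their forward direction, with one exception. It discards the root of each tree of level below $h$ independently with probability $\delta$. We first work without conditioning on $\mathcal E$.

Let $\pi_j$ be the probability that, started at the hub of a random level-$j$ block, it queries no node of a random plug. Then $\pi_0=0$.

A forest of $r$ trees has at least $r$ blocks, and their expected total depth is $r\sum_kk\theta^k=r(H^2-H)$. So a uniform block has expected depth at most $H^2-1$. The crawler reaches a plug of that block unless it discards the root, misses a link on the way, or misses the plug itself. The two selected forests are independent, so
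$$\pi_{j+1}\le(\delta+H^2\pi_j)^2.$$
By induction, $\pi_j\le4\delta^2$. The same union bound in the top trees shows that the final plug is missed with probability at most $H^2\pi_h\le\delta$.

The hub of a level-$j$ block is queried with probability at most $(1-\delta)^{h-j}$, because $h-j$ trees containing it must all be kept. Charge each connector to the node to which it attaches its tree. The expected number of level-$j$ hubs, together with their connectors, is at most $n(2/H)^j$. The seed has $R\kappa\le n(2/H)^h$ connectors. Summing over $j$, the expected cost is
$$O(ne^{-\delta h})=O(n^{1-\gamma/H^3}).$$

We have $\gamma/H^3\ge e^{-2/\gamma}$. Conditioning on $\mathcal E$ at most doubles both the cost and the failure probability. ∎

For this family, with side information, the transition from linear to sublinear crawls therefore occurs at $\gamma=\Theta(1/\log\log n)$.

## 4 Conclusions

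A network can have a massive super-node, an isoperimetric guarantee at every scale, and $n^{\Omega(1/\log\log n)}$ edges across every balanced cut, and still hide half of its nodes from every sublinear crawl. Worst-case guarantees for partial crawls therefore need a stronger assumption, such as fast mixing or access to random nodes.

For each fixed $0<\gamma\le1/2$, we have not determined whether some crawler succeeds with $o(n)$ queries on *all* sparse networks of conductance $n^{\gamma-1}$. Proposition 1 covers only our family. Theorem 1 shows that, for small $\gamma$, such a crawler could save at most a factor $O(n^{\exp(-c/\gamma)})$.

## Appendix

*Proof of Lemma 1.* We first show that
$$\mathbb Ee^{tK}\le e^{2Ht}\qquad\text{for }0\le t\le1/(4H^2).\tag{8}$$
Let $g_d$ be the moment generating function, at $t$, of the size of the first $d$ generations. Then $g_0=1$ and $g_{d+1}=\exp(t+\theta(g_d-1))$.

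Put $v=2Ht$, so that $v\le1$ and $v^2\le t$. If $g_d\le e^v$, then
$$\ln g_{d+1}\le t+\theta(v+v^2)\le v-t+v^2\le v.$$
Induction and monotone convergence give (8).

Let $\nu_j$ be the number of nodes in a level-$j$ block, and put $A_j=H^{7j}$. We claim that $\mathbb Ee^{t\nu_j}\le e^{A_jt}$ for $0\le t\le1/A_j$. This is clear for $j=0$. If it holds for $j$, then (8) gives, for $0\le t\le1/A_{j+1}$,
$$\mathbb Ee^{t\omega_j}\le e^{2^jt}\,\mathbb Ee^{A_jtK}\le e^{3HA_jt}.$$
The variable $\nu_{j+1}$ is one plus a sum of $H^5$ independent copies of $\omega_j$. Since $1+3H^6A_j\le A_{j+1}$, the claim follows.

In particular, $\mathbb Ee^{\nu_j/A_j}\le e$ and $\mathbb Ee^{\omega_h/A_{h+1}}\le e$. By (1), $A_{h+1}\le H^{10h}\le n^{1/10}$. Hence $\mathbb E\omega_h\le n^{1/10}$ and $\mathbb E\omega_h^2\le6n^{1/5}$. The first of these bounds gives $R\ge n^{9/10}/4$.

We have $\mathbb E|V_0|\le1+n/2-n^{3/4}$ and $\operatorname{Var}|V_0|\le6n^{6/5}$. By Chebyshev's inequality, $\mathbb P(|V_0|>n/2)=O(n^{-3/10})$.

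By Markov's inequality, each of the events $\nu_j>4A_j\ln n$ and $\omega_h>4A_{h+1}\ln n$ has probability at most $e\,n^{-4}$. There are at most $n$ top trees, and at most $n$ blocks in expectation. The interior of a block is independent of whether its address is occupied. Since $4A_{h+1}\ln n\le n^{1/5}$, a union bound gives
$$\mathbb P(\mathcal E^c)=O(n^{-3/10})\le1/H.$$

Finally, a top tree contains on average $HB^{h-j}$ blocks and $B^{h-j}$ trees of level $j$. Counting hubs and connectors,
$$HB^h\le\mathbb E\omega_h=\sum_{j=0}^h(H+2^j)B^{h-j}\le(H+3)B^h.$$
Since $n/2-2n^{3/4}\le R\,\mathbb E\omega_h\le n/2$ and $4n^{-1/4}\le1/H$, the bounds on $N_0=RHB^h$ follow. ∎
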